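# The Complexity of Large-Scale Under-Determined Systems with Topologically Guaranteed Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F(u)=0$ be a system of $n$ nonlinear equations in $m$ unknowns, where $n$ is large and the surplus $d=m-n\ge1$ is fixed. The boundary values of $F$ on a box force a zero if they represent a nonzero element of the stable homotopy group $\pi_d^s$. We determine the worst-case complexity of approximating such a zero.

We assume that $F$ is Lipschitz and can be evaluated in polynomial time. We also assume that its boundary values are explicitly homotopic to those of $(x,y)\mapsto(g(x),y)$, where $g$ is a fixed map whose stable class has order $q>1$. With $n$ part of the input, finding an approximate zero then belongs to PPA-$p$ for every prime $p$ dividing $q$. For every such $g$, the problem is complete for the intersection of these classes, already for sparse polynomial systems of bounded degree and a constant tolerance.

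In particular, one or two surplus unknowns give PPA-complete problems, whereas the corresponding square problem is PPAD-complete. The results are applied to complex and quaternionic nonlinear eigenvalue problems.

# Chapter 1. Introduction

Simonis [23] developed inexact Newton, backtracking and trust-region methods for under-determined systems $F(u)=0$, $F:\mathbb R^m\to\mathbb R^n$. His aim was global robustness at low cost on large problems. His examples come from nonlinear eigenvalue problems, parameter-dependent flows and periodic orbits. They have up to thousands of equations and only one or two surplus unknowns. His backtracking and trust-region methods converge to a solution provided that the iterates have a limit point at which the Jacobian has full rank.

This leaves a basic question. If the data guarantee that a solution exists, how hard is it to find one? For square systems with sign conditions on the faces of a box, a solution lies at the end of a path that can be followed from the boundary, and the problem is complete for the class PPAD. One might expect an under-determined system to be no harder, since it can be made square by adding equations.

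We show that this expectation fails unless standard complexity classes coincide. The surplus $d=m-n$ is fixed and $n$ is part of the input. Existence is guaranteed by a fixed nonzero class of order $q$ in $\pi_d^s$, in the sense of Definition 2. Write
$$\mathcal C_q=\bigcap_{p\mid q,\ p\text{ prime}}\text{PPA-}p .$$
Theorem 2 places the computation of an approximate zero in $\mathcal C_q$. Theorem 3 shows that it is $\mathcal C_q$-complete for sparse polynomial systems with a constant tolerance. So the exact complexity depends only on the primes dividing the order of the class.

The paper has three main parts. Chapter 2 fixes notation, reviews earlier work and collects the topology that we quote. Chapter 3 proves the upper and lower bounds. The difficulty in the upper bound is that the homotopy obstruction must become a counting argument of polynomial cost in the dimension. Chapter 4 treats the eigenvalue problem $A(z)=z\lambda$ over the complex numbers and the quaternions.

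# Chapter 2. Overview

## 2.1 Preliminaries

- $\|\cdot\|$ is the maximum norm, $|\cdot|$ is the Euclidean norm, and $D^k=[-1,1]^k$. Other boxes centered at the origin are identified with $D^k$ by scaling.
- An *instance* is a binary string $I$. *Efficient* means computable in polynomial time, given $I$. *Fixed* means independent of $I$.
- The group $\pi_{k+d}(S^k)$ is independent of $k$ for $k\ge d+2$ and is denoted by $\pi_d^s$. It is finite for $d\ge1$. We have $\pi_1^s\cong\pi_2^s\cong\mathbb Z/2$ and $\pi_3^s\cong\mathbb Z/24$, and $\pi^s_{2p-3}$ has an element of order $p$ for each prime $p$ [24].

**Definition 1.** A family of maps indexed by instances is *explicit* if the dimensions (in unary), a Lipschitz constant (in binary), and the value at any rational point can be computed in polynomial time.

A fixed homotopy in $\mathbb R^k\setminus\{0\}$ between explicit maps on a compact rational polyhedron can be made explicit. One approximates it by a rational piecewise linear map and corrects the ends along straight lines. The same applies to fixed extensions.

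**Hypothesis 1.** The map $g:D^{m_0}\to\mathbb R^{n_0}$ is fixed and explicit, $d=m_0-n_0\ge1$, and $g$ has no zero on $\partial D^{m_0}$. The stable class $\alpha\in\pi_d^s$ of its boundary values is nonzero, of order $q$.

**Definition 2.** An explicit family $F:D^m\to\mathbb R^n$, with $n\ge n_0$ and $m=n+d$, is *of type $g$* if there are an explicit family $H:D^m\times[0,1]\to\mathbb R^n$ and an efficient rational $\mu>0$ such that
$$H(u,0)=F(u),\qquad H((x,y),1)=(g(x),y),\qquad \|H\|\ge\mu\ \text{ on }\partial D^m\times[0,1].$$

For example, write $F=(F^0,F^1)$ with $F^0\in\mathbb R^{n_0}$, and suppose that
$$\|F^0(x,y)-g(x)\|\le\tfrac12\|g(x)\|\ \text{ if }\|x\|=1,\qquad y_iF^1_i(x,y)\ge\tfrac12\ \text{ if }|y_i|=1. \tag{2.1}$$
Then the straight-line homotopy shows that $F$ is of type $g$.

A system of type $g$ has a zero, because its boundary values are not null-homotopic. We include a rational $\varepsilon>0$, written in binary, in the instance and consider the problem
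$$\text{find a rational }u\in D^m\text{ such that }\|F(u)\|\le\varepsilon. \tag{2.2}$$
Such a point is called a *solution*. Appending an unknown $y$ and the equation $y=0$ does not change the problem. We therefore assume that $n>n_0\ge d+3$.

## 2.2 Square Systems and Counting Classes

The classes PPAD and PPA-$p$ were introduced by Papadimitriou [20], and PPA-2 is called PPA. Approximating a Brouwer fixed point is PPAD-complete, even in the plane [6], and even with constant tolerance in high dimension [22]. PPAD is contained in every PPA-$p$. Relative to oracles, these inclusions are strict and the classes for different primes are incomparable [3, 14].

In the problem $\mathrm{IMBALANCE}_q$, a directed graph on binary strings is given by circuits that list the successors and predecessors of each vertex. The *imbalance* of a vertex is its out-degree minus its in-degree, modulo $q$. Vertex $0$ has imbalance $1$, and one must find another vertex of nonzero imbalance.

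**Theorem 1** ([15]). *For every $q\ge2$, $\mathrm{IMBALANCE}_q$ is complete for $\mathcal C_q$.*

## 2.3 Under-Determined Systems

The local theory of the normal flow method is given in [25], and globalizations are given in [23]. Stable homotopy is the classical substitute for degree in problems of positive index. See Nirenberg [19], and Alexander and Yorke [2] for periodic orbits. Musin [18] proves Sperner-type lemmas for nonzero homotopy classes.

Franek and Krčál [12] and Čadek et al. [5] decide related existence questions when the dimension is fixed and the whole triangulation is listed. In our setting the dimension grows, and a triangulation that resolves $F$ has exponential size.

The closest completeness results concern the hairy ball theorem [13], the Borsuk–Ulam theorem [1] and its $\mathbb Z/p$ analogues [10]. The first rests on degree and the others on a group action. Definition 2 assumes no symmetry. The primes come from the boundary class.

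## 2.4 A Finite Model of the Sphere

Fix a prime $p$. We use the standard language of simplicial sets [7], with faces $d_j$ and degeneracies $s_j$. Let $\mathbb S^{n-1}=\Delta^{n-1}/\partial\Delta^{n-1}$. Its $t$-simplices are a base point $*$ and the $\binom t{n-1}$ monotone surjections $\{0,\dots,t\}\to\{0,\dots,n-1\}$.

For a pointed set $Z$, let $\mathrm{Fr}(Z)$ be the free group on $Z\setminus\{*\}$. Let $\Gamma_i$ be the subgroup generated by the $p^b$-th powers of commutators of weight $a$, for $ap^b\ge i$. Functors are applied to simplicial sets degree by degree. We quote four facts.

**(A)** (Milnor; see [7].) $\mathrm{Fr}(\mathbb S^{n-1})$ has the homotopy type of $\Omega S^n$, and the inclusion of $\mathbb S^{n-1}$ induces the suspension homomorphism.

**(B)** ([26]; see [4].) Send each generator $y$ to $1+y$ in the free associative $\mathbb F_p$-algebra modulo terms of degree at least $i$. The kernel is $\Gamma_i$. Taking leading terms identifies $\Gamma_i/\Gamma_{i+1}$ with the degree $i$ part of the free restricted Lie algebra. This part is spanned by the classes of $[y_1,\dots,y_a]^{p^b}$ with $ap^b=i$ and the $y_j$ generators.

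**(C)** (Rector [21].) An element of a homotopy group of $\mathrm{Fr}(\mathbb S^{n-1})$ that vanishes in every quotient $\mathrm{Fr}/\Gamma_i$ has finite order prime to $p$.

**(D)** (Dold and Puppe [9, §6].) Let $\Phi$ be a functor of vector spaces with $\Phi(0)=0$, and let $V$ be a simplicial vector space that vanishes below degree $k$. The suspension homomorphism on $\pi_j\Phi(V)$ is bijective for $j<2k$ and onto for $j=2k$.

The following consequence is a form of the stable theory in [4].

**Lemma 1.** *There is an $r$, depending only on $d$ and $p$, with the following property for all $n\ge d+3$. No element of $\pi_{n-1+d}(\mathbb S^{n-1})$ of order divisible by $p$ vanishes in*
$$G=\mathrm{Fr}(\mathbb S^{n-1})/\Gamma_{r+1}.$$

*Proof.* For $n=d+3$, such an $r$ exists by (A), (C) and the finiteness of $\pi_d^s$.

Let $C$ be the reduced cone on $\mathbb S^{n-1}$, so that $C/\mathbb S^{n-1}=\mathbb S^n$. If a functor $\Phi$ of pointed sets preserves the point, then $\Phi C$ is contractible. This gives a homomorphism
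$$\pi_j\Phi\mathbb S^{n-1}\cong\pi_{j+1}(\Phi C,\Phi\mathbb S^{n-1})\to\pi_{j+1}\Phi\mathbb S^n,$$
natural in $\Phi$. For the identity functor it is the usual suspension.

For group-valued $\Phi$ it is induced by $\Phi\mathbb S^{n-1}\to\ker(\Phi C\to\Phi\mathbb S^n)$. By (B) and (D), this map is $2(n-1)$-connected when $\Phi=\Gamma_i/\Gamma_{i+1}$. The five lemma gives the same for $\Phi=\mathrm{Fr}/\Gamma_{r+1}$. Since $n-1+d<2(n-1)$, the property passes from $n$ to $n+1$ with the same $r$. ∎

Put $G^i=\Gamma_i/\Gamma_{r+1}$ and $L^i=G^i/G^{i+1}$. These groups are trivial in degrees below $n-1$. In each degree $t\le m+1$ there are at most $(m+1)^{d+2}$ generators. By (B), elements of $G_t$ are therefore vectors over $\mathbb F_p$ of polynomial length, and products, inverses, faces and degeneracies are efficient.

Gaussian elimination on the spanning set in (B) gives a basis of $L^i_t$ and an efficient lifting of its elements to $G^i_t$. Membership in $G^i_t$ is tested by successively dividing by lifts of leading terms.

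# Chapter 3. Methods and Theories

If $F$ had no approximate zero, it would give a null-homotopy of its boundary values, defined on exponentially many simplices. We compress this to a null-homotopy in $G$ with polynomially many coordinates, each an exponentially long sum modulo $p$. Lemma 1 says that no such null-homotopy exists. The sums are never evaluated. Instead, the cancellations used in the argument are recorded as a graph, in which every further unbalanced vertex reveals a solution.

In Sections 3.1–3.3, we fix a family of type $g$ and a prime $p\mid q$.

## 3.1 Formal Sums

The calculus below is related to the connection between parity arguments and Nullstellensatz certificates in [3].

An *index set* is, for each instance, an efficiently recognizable set of strings of polynomial length. A *sum over* an index set $U$ consists of an index set $V$ and efficient maps $\pi:V\to U$ and $c:V\to\mathbb F_p$. It stands for $u\mapsto\sum_{\pi(v)=u}c(v)$. Sums are added by disjoint union and multiplied by fiber product. An efficient function on $U$ is a sum with $V=U$.

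**Definition 3.** A sum is *null* if it has a *certificate*, consisting of:

1. an index set $W\supseteq V$, with an efficient extension of $\pi$, and with $c$ extended by zero;
2. an efficient antisymmetric flow $\theta:W\times W\to\mathbb F_p$ that vanishes on the diagonal and between different fibers of $\pi$, and whose nonzero entries in any row can be listed efficiently;
3. an efficient procedure that returns a solution of (2.2) from any $w$ with $\sum_{w'}\theta(w,w')\ne c(w)$.

Two sums are *equivalent* if their difference is null.

**Lemma 2.** *The equivalence classes form a commutative $\mathbb F_p$-algebra $\Lambda(U)$, possibly zero. Substitution along efficient maps and summation over their fibers are well defined on classes. One may split a range, drop zero terms, interchange summations, distribute products, and reindex by a bijection that is efficient in both directions. Moreover:*

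*(a) A sum whose fibers can be listed efficiently equals the efficient function given by its value.*

*(b) An efficient function is zero in $\Lambda(U)$ if a solution can be computed efficiently from any point where it is nonzero.*

*(c) $a^p=a$ for all $a\in\Lambda(U)$.*

*(d) For $\ell$ polynomially bounded and $a\in\Lambda(U\times\{1,\dots,\ell\})$, the product $\prod_i a(u,i)$ is well defined and obeys the distributive law.*

*Proof.* If two sums differ by reindexing, send flow $c(v)$ from each term to its partner. This proves reflexivity. Negating a flow proves symmetry.

For transitivity, take the disjoint union of certificates for $a-b$ and $b-a'$. For each term of $b$, send its weight from its first copy to its second. Regard both copies as auxiliary vertices of weight zero. The discrepancy at every vertex is unchanged, so this certifies $a-a'$.

Disjoint unions of certificates handle addition. A certificate pulls back under substitution and remains a certificate under summation. To multiply a null sum by $(V',\pi',c')$, use $W\times_UV'$ and scale the flow by $c'(v')$. So the operations are well defined. Zero terms are certified by the zero flow, and the other listed rules are reindexings.

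For (a), send $c(v)$ from $v$ to $\pi(v)$. For (b), use the zero flow.

For (c), group the $p$-tuples indexing $a^p$ by their least cyclic rotation and apply (a) to each group. A nonconstant tuple contributes $p$ equal terms, and a constant tuple contributes $c(v)^p=c(v)$.

For (d), index the product by $\ell$-tuples of terms. Distributivity is a reindexing. Independence of representatives follows from the telescoping identity
$$\prod_i a_i-\prod_i b_i=\sum_i\Big(\prod_{j<i}a_j\Big)(a_i-b_i)\Big(\prod_{j>i}b_j\Big).\qquad∎$$

An identity with free indices is always meant in $\Lambda$ of the corresponding index set, so it has one uniform certificate. The rules are applied a fixed number of times, and all certificates remain efficient.

A *formal vector* over $U$ is an element $a\in\Lambda(U\times\{1,\dots,\ell\})$, with $\ell$ polynomially bounded. For $\omega\in\mathbb F_p^\ell$ and an efficient vector-valued function $\Phi(u,\omega)$, define
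$$e_a(\omega)=\prod_{i=1}^{\ell}\big(1-(a_i-\omega_i)^{p-1}\big),\qquad \Phi(a)=\sum_\omega e_a(\omega)\Phi(\omega),$$
with $u$ suppressed. This definition commutes with substitution in $u$, and it gives the ordinary value when $a$ is efficient.

**Lemma 3.** *Linear maps $\Phi$ act on formal vectors in the usual way, and $\Psi(\Phi(a))=(\Psi\circ\Phi)(a)$. Suppose that $\Phi(u,\omega)=0$ implies $\Psi(u,\omega)=0$ for all $u$ and all ordinary vectors $\omega$. Then $\Phi(a)=0$ implies $\Psi(a)=0$.*

*Proof.* The polynomial identity $\sum_{\xi\in\mathbb F_p}(1-(X-\xi)^{p-1})=1$ and Lemma 2(c),(d) give
$$\sum_\omega e_a(\omega)=1,\qquad e_a(\omega)a_i=e_a(\omega)\omega_i .$$
If $\omega\ne\omega'$, apply the second identity at the first coordinate where they differ. This gives $e_a(\omega)e_a(\omega')=0$. Hence $b=\Phi(a)$ is the unique formal vector with
$$e_a(\omega)\,b=e_a(\omega)\Phi(\omega). \tag{3.1}$$
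This proves the statement about linear maps.

The same argument gives $e_a(\omega)e_b(\xi)=0$ for $\xi\ne\Phi(\omega)$. Thus $e_a(\omega)\Psi(b)=e_a(\omega)\Psi(\Phi(\omega))$, which proves the rule for composition.

If $b=0$, then (3.1), taken at the first nonzero coordinate of $\Phi(\omega)$, shows that $e_a$ vanishes on $\{\Phi\ne0\}$. On the complement $\Psi$ vanishes, so $\Psi(a)=0$. ∎

**Lemma 4.** *If $1=0$ in $\Lambda(\text{point})$, then problem (2.2) belongs to PPA-$p$.*

*Proof.* Take a certificate for the sum with a single term $w_0$ of weight $1$. If the net flow out of $w_0$ is not $1$, we obtain a solution directly. Otherwise, whenever $w<w'$ and $\theta(w,w')=j\in\{1,\dots,p-1\}$, draw $j$ directed paths of length two from $w$ to $w'$. Rename $w_0$ as $0$. This is an instance of $\mathrm{IMBALANCE}_p$, and each other vertex of nonzero imbalance yields a solution. ∎

## 3.2 A Triangulation with a Coarse Boundary

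Let $\Delta(k)\subset\mathbb R^k$ be the simplex with vertices $e_1,\dots,e_k$ and $-\sum e_i$. By simplicial approximation, there are a fixed rational triangulation $B_0$ of $\partial D^{m_0}$ and a simplicial map $\gamma_0:B_0\to\partial\Delta(n_0)$ homotopic to $g$ in $\mathbb R^{n_0}\setminus\{0\}$. Extend $\gamma_0$ to be positively homogeneous. Fix an explicit homotopy $g_t$ from $g$ to $\gamma_0$ with no zero on $\partial D^{m_0}$.

Extend $F$ to $\mathbb R^m$ as follows, where $(x,y)=u/\|u\|$:
$$F(u)=\begin{cases}H((x,y),\|u\|-1),&1\le\|u\|\le2,\\ (g_{\|u\|-2}(x),\,y),&2\le\|u\|\le3,\\ \tfrac13\|u\|\,(\gamma_0(x),\,y),&3\le\|u\|.\end{cases}$$
The extension is explicit, and its norm has an efficient positive lower bound outside $D^m$. We decrease $\varepsilon$ below this bound.

Form the joins
$$B=B_0*\partial\Delta(n-n_0),\qquad Y=\partial\Delta(n_0)*\partial\Delta(n-n_0),\qquad \gamma=\gamma_0*\mathrm{id}:B\to Y .$$
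The sphere $B$ has dimension $m-1$ and only $O(n)$ facets, and $\gamma$ represents $\pm\alpha$. Dilate $B$ by $6(n+1)$. Then $\|u\|\ge3$ on $B$, so $F|_B$ is a positive multiple of $\gamma$.

Let $K_0$ be the cone over $B$ with apex $o=0$, and let $K_{i+1}$ be the barycentric subdivision of $K_i$. Each subdivision multiplies the mesh by at most $m/(m+1)$. Choose a polynomially bounded $k\ge1$ so that $F$ varies by at most $\varepsilon/2$ on each simplex of $K_k$.

Let $T$ be the abstract complex on the disjoint union of the vertex sets of $K_0,\dots,K_k$ whose simplices are
$$\tau\cup\{\sigma_1\subsetneq\dots\subsetneq\sigma_j\},\qquad \tau\subseteq\sigma_1. \tag{3.2}$$
Here $\tau$ and the $\sigma$'s are simplices of one $K_i$ with $i<k$, and the $\sigma$'s are regarded as vertices of $K_{i+1}$. Either $\tau$ or the flag may be empty.

Let $X\subset T$ consist of $K_k$ and all simplices (3.2) whose members lie in $B$. Thus $X$ has dimension $m$, is fine in the interior, and contains the coarse sphere $B$.

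A vertex is encoded by its level and its rational coordinates. The carrier of a point in $K_{i+1}$ is found by sorting its barycentric coordinates in $K_i$. Hence the simplices of $T$ and $X$ form index sets.

Every $w\in\mathbb R^n$ is uniquely a combination $\sum_a\beta_a(w)a$ of vertices of $Y$, with nonnegative coefficients supported on a simplex. In each factor the coefficients are $\beta_0=\max(0,-\min_iw_i)$ and $\beta_i=w_i+\beta_0$. So each $\beta_a$ is 2-Lipschitz and $\|w\|\le\max_a\beta_a(w)$. Label each vertex $u$ of $T$ by the first $a$ that maximizes $\beta_a(F(u))$.

**Lemma 5.** *On the vertices of $B$ the labeling is $\gamma$. If the labels of a simplex of $X$ do not span a simplex of $Y$, then one of its vertices is a solution.*

*Proof.* A point of a simplex $\sigma$ of $B$ receives a label in $\gamma(\sigma)$. This proves the first claim and shows that an offending simplex lies in $K_k$.

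Let $u$ be one of its vertices. Some vertex $u'$ of the simplex has a label $a$ with $\beta_a(F(u))=0$. Then
$$\|F(u')\|\le\beta_a(F(u'))\le2\|F(u')-F(u)\|\le\varepsilon.\qquad∎$$

Order the vertices of $T$ first by label and then by encoding. A *formal $j$-cochain* is a formal vector over the set of $j$-simplices. The coboundary $\delta$ is given by the usual alternating sum. The next proof uses matchings as in discrete Morse theory [11].

**Lemma 6.** *Every formal cocycle of positive degree on $X$ is the coboundary of a formal cochain.*

*Proof.* Let $A$ be an efficiently recognizable subcomplex of $T$. Suppose that each simplex $\sigma\notin A$ is efficiently assigned a vertex $v$ and a polynomially bounded integer height $\ge0$, such that:

- $\sigma\cup\{v\}$ and $\sigma\setminus\{v\}$ are simplices outside $A$ with the same $v$ and height as $\sigma$;
- each facet of $\sigma$ outside $A$ has either a smaller height, or the same height and the same $v$.

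We claim that the formal cochain complex of $(T,A)$ is exact. On relative chains, let $h\sigma$ be the oriented cone $v*\sigma$, which is zero if $v\in\sigma$. Write $\partial=\partial_0+\partial_1$, where $\partial_0$ preserves height and $\partial_1$ lowers it. The cone formula gives $\partial_0h+h\partial_0=1$. Therefore
$$\partial h+h\partial=1-R,$$
where $R$ lowers height.

These operators send a simplex to an efficiently listed chain. By Lemma 2(a), the transposed identity holds for formal cochains. For a formal cochain $a$, put
$$(R'a)(\sigma)=\sum R(\sigma_0,\sigma_1)\cdots R(\sigma_{j-1},\sigma_j)\,a(\sigma_j),$$
where $R(\sigma,\sigma')$ is the coefficient of $\sigma'$ in $R\sigma$. The sum runs over all sequences $\sigma=\sigma_0,\dots,\sigma_j$, $j\ge0$, of strictly decreasing height. These sequences form an index set. Splitting off the first or last step shows that $R'$ is the inverse of the transpose of $1-R$. A complex with an invertible null-homotopic cochain map is exact, which proves the claim.

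First take $A=\{o\}$. Give the other simplices of $K_0$ height $0$ and $v=o$. Every remaining simplex has a unique form (3.2) with $j\ge1$. Give it height $i(m+1)+j$, and let $v$ be the first vertex of $\sigma_1$. Adding or removing a vertex of $\tau$ preserves these data, and removing a member of the flag lowers the height.

Next take $A=X$. Every simplex outside $X$ has a unique form (3.2) with $\tau\ne\emptyset$. Give it height $(k-1-i)(m+1)+\#\tau$, and let $v$ be the vertex of $K_{i+1}$ corresponding to $\tau$. Changing the flag preserves these data, and removing a vertex of $\tau$ lowers the height. Adding or removing $v$ does not change whether all members lie in $B$.

Now let $z$ be a formal cocycle of positive degree on $X$, extended by zero to $T$. Then $\delta z$ is a cocycle of $(T,X)$, so $\delta z=\delta z'$ with $z'$ vanishing on $X$. The cocycle $z-z'$ of $(T,\{o\})$ is a coboundary. Restriction to $X$ finishes the proof. ∎

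## 3.3 The Upper Bound

Let $Q$ be one of the simplicial groups $G^i$ or $L^i$.

- A *map* $\varphi:X\to Q$ assigns $\varphi(\sigma)\in Q_t$ to each $t$-simplex, with $d_j\varphi(\sigma)=\varphi(d_j\sigma)$.
- A *cone* $\psi$ assigns $\psi(\sigma)\in Q_{t+1}$, with $d_j\psi(\sigma)=\psi(d_j\sigma)$ for $0\le j\le t$. Its *base* is the map $\sigma\mapsto d_{t+1}\psi(\sigma)$.

Since $Q_0$ is trivial, a cone is an extension of its base over the cone on $X$, with the new apex placed last.

*Formal maps* and *formal cones* have formal vectors as values. They satisfy the face equations, and the equations expressing membership in $Q$, in the sense of Section 3.1. A simplex has only polynomially many faces of dimension at least $n-2$. So the values on all its faces form one formal vector, and Lemma 3 applies to any efficient calculation within a simplex.

**Lemma 7.** *Every formal map $X\to L^i$ is the base of a formal cone.*

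*Proof.* Let $(\bar L,\partial)$ be the normalized chain complex of $L^i$. By the Dold–Kan correspondence [7], taking the classes of all faces identifies $L^i_t$ with the space of chain maps from the simplicial chains of $\Delta^t$ to $\bar L$. The identification respects faces. For $t\le m+1$, it and its inverse are efficient by Gaussian elimination.

By Lemma 3, a formal map thus corresponds to formal $j$-cochains $c_j$ with values in $\bar L_j$ and $\delta c_j=\partial c_{j+1}$. A formal cone with this base corresponds to formal $j$-cochains $b_j$ with values in $\bar L_{j+1}$ such that
$$c_j=\partial b_j+\delta b_{j-1}. \tag{3.3}$$

Set $b_m=0$. If (3.3) holds in degree $j+1$, then
$$\delta(c_j-\partial b_j)=\partial(c_{j+1}-\delta b_j)=0 .$$
For $j=m$ this holds because $\dim X=m$. Lemma 6 now supplies $b_{j-1}$. Do this for the $d+2$ values $j=m,\dots,n-1$, and set the remaining $b_j$ to zero. In lower degrees (3.3) is trivial because $\bar L_j=0$. ∎

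**Lemma 8.** *For $t\le m$ there are efficient liftings $\kappa:L^i_{t+1}\to G^i_{t+1}$ with $d_j\kappa=\kappa d_j$ for $0\le j\le t$.*

*Proof.* Below degree $n-1$ both groups are trivial. Given $z\in L^i_{t+1}$, compute $x_j=\kappa(d_jz)$ for $0\le j\le t$ recursively. By induction, $d_ax_j=d_{j-1}x_a$ for $a<j$.

We use Moore's horn-filling procedure. Start with an efficient lift $y$ of $z$, and for $j=0,\dots,t$ replace $y$ by
$$y\cdot s_j\big((d_jy)^{-1}x_j\big).$$
Each correction projects to zero in $L^i$. Step $j$ gives $d_jy=x_j$. It preserves $d_ay=x_a$ for $a<j$, because
$$d_a\big((d_jy)^{-1}x_j\big)=(d_{j-1}x_a)^{-1}d_ax_j=1 .$$
Set $\kappa(z)=y$. The recursion has depth at most $d+3$ and branching at most $m+1$, so it is efficient. ∎

These two lemmas combine into the following construction on formal objects.

**Algorithm CONE:**

> Let a formal map $\varphi_1:X\to G$ be given.
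>
> For $i=1$ step 1 until $r$ do:
>
> - Project $\varphi_i$ to $L^i$, and find a formal cone $\bar\psi_i$ with this base.
> - Set $\psi_i=\kappa(\bar\psi_i)$.
> - Set $\varphi_{i+1}=\varphi_i\cdot\mathrm{base}(\psi_i)^{-1}$.
>
> Return $\psi=\psi_r\cdots\psi_1$.

**Theorem 2.** *Let $g$ satisfy Hypothesis 1. For every family of type $g$, with $n$ and $\varepsilon$ part of the input, problem (2.2) belongs to $\mathcal C_q$.*

*Proof.* Let $p\mid q$ be prime. Choose a facet of $Y$. Collapsing the complement of its interior gives a homotopy equivalence $Y\to\mathbb S^{n-1}$.

For a simplex $\sigma$ of $X$, let $f(\sigma)$ be the monotone surjection given by its labels if these are exactly the vertices of that facet. Otherwise let $f(\sigma)=*$. The face equations hold whenever the labels of $\sigma$ span a simplex of $Y$. By Lemmas 5 and 2(b), the image of $f$ in $G$ is a formal map $\varphi_1$.

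Apply Algorithm CONE. By Lemmas 3, 7 and 8, each $\psi_i$ is a formal cone in $G^i$ and each $\varphi_{i+1}$ is a formal map into $G^{i+1}$. Since $G^{r+1}$ is trivial, $\psi$ is a formal cone with base $\varphi_1$.

The sphere $B$ has $O(n)$ facets, each of dimension $n-1+d$. It therefore has polynomially many simplices of dimension at least $n-2$. The values of $\psi$ on these simplices form a single formal vector over a point. This vector satisfies the efficient equations saying that it is a cone on $B$ with base $\varphi_1|_B$.

No ordinary vector satisfies those equations. Indeed, $f|_B$ represents $\pm\alpha$, so $\varphi_1|_B$ is not null-homotopic, by Lemma 1. Lemma 3 with $\Psi=1$ gives $1=0$ in $\Lambda(\text{point})$. By Lemma 4, the problem is in PPA-$p$. ∎

## 3.4 The Lower Bound

We first encode a graph in a map of fixed dimension with an exponentially large Lipschitz constant. The construction follows the path embeddings of [20, 6], except that the paths carry multiples of a homotopy class.

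**Lemma 9.** *Let $m_0>n_0\ge3$, and let $g:\partial D^{m_0}\to\mathbb R^{n_0}\setminus\{0\}$ be a fixed explicit map whose homotopy class $\alpha_0$ has finite order $q>1$. There are a fixed $c\in(0,1)$ and an explicit family $E:D^{m_0}\to\mathbb R^{n_0}$, indexed by instances of $\mathrm{IMBALANCE}_q$, such that:*

*(i) on $\|x\|\ge\frac12$, $E$ equals a fixed map $E_0$ with $\|E_0\|\ge c$ and boundary values $g$;*

*(ii) any rational $x$ with $\|E(x)\|<c$ efficiently yields a solution of the instance.*

*Proof.* Number the vertices $0,\dots,M-1$. Divide $[-\frac12,\frac12]$ into the interval $[-\frac12,0]$ and $M-1$ further intervals of equal length. Doing this in the first two coordinates divides the inner cube $\frac12D^{m_0}$ into blocks $(u,v)$.

For each edge $u\to v$, send a unit of flow from block $(u,u)$ along a row to $(v,u)$, and then along a column to $(v,v)$. Also send one unit into block $(0,0)$ through its facet $x_1=-\frac12$. Row $u$ is used only by edges leaving $u$, and column $v$ only by edges entering $v$. So the flow modulo $q$ through any facet is efficient. A block has nonzero net flow only if it is $(u,u)$ for an unbalanced vertex $u\ne0$.

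For $i=1,2$ and $j\in\mathbb Z/q$, fix a rational piecewise linear map $a_{ij}$ from an $(m_0-1)$-cube to $\mathbb R^{n_0}\setminus\{0\}$, equal to $e_1$ on the boundary. Choose it so that placing $a_{ij}$ on the lower facet of a cube in direction $i$, and $e_1$ on the other facets, gives the class $j\alpha_0$. Take $a_{i0}\equiv e_1$. On the upper facet, $a_{ij}$ gives $-j\alpha_0$.

Put a rescaled $a_{ij}$ on each facet that carries flow $j$ in direction $i$, and put $e_1$ on all other facets. The class on the boundary of a block is then its net inflow times $\alpha_0$. There are finitely many boundary patterns. Fix an explicit extension for each, without zeros whenever the class is zero, and rescale these extensions to the blocks. The resulting Lipschitz constant is $O(M)$.

The map on the boundary of the inner cube is fixed and has class $\alpha_0$. Join it to $g$ by a fixed homotopy, which defines $E_0$. Compactness of the finitely many zero-free pieces gives $c$. ∎

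We now trade precision for dimension. Fix a polynomial map $P_0:\mathbb R^{m_0+n_0}\to\mathbb R^{n_0}$ and a finite set $\mathcal P$ of polynomials in two variables, all with rational coefficients. A *sparse system* has unknowns $x\in D^{m_0}$ and $y_i\in[-2,2]$, and equations
$$P_0(x,y_1,\dots,y_{n_0})=0,\qquad y_i-P_i(\xi_i,\xi_i')=0\quad(1\le i\le n-n_0). \tag{3.4}$$
The instance specifies each $P_i\in\mathcal P$ and which unknowns serve as $\xi_i$ and $\xi_i'$.

**Theorem 3.** *Let $g$ satisfy Hypothesis 1, padded so that $n_0\ge d+3$. There are fixed $P_0$, $\mathcal P$ and $\varepsilon_0>0$ such that the systems (3.4) form a family of type $g$, and problem (2.2) for this family with $\varepsilon=\varepsilon_0$ is $\mathcal C_q$-complete. This remains true if each unknown occurs in a bounded number of equations.*

*Proof.* Take $E$, $E_0$ and $c$ from Lemma 9. Fix a positive rational $\eta<\min(1/16,c/2)$ such that $E_0$ varies by at most $c/2$ over distances up to $4\eta$. Put $\varepsilon_0=\eta/2$.

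We build a network from finitely many kinds of continuous gates, each with at most two inputs and values in $[-1,1]$. Each gate has its own unknown $y_i$. Let $\mathcal P$ consist of polynomials that approximate the gates within $\varepsilon_0$ on $[-2,2]^2$. At a solution, every gate is then evaluated with error at most $\eta$. In what follows, consider such a solution.

*Logic.* Call a value $v$ *definite with sign* $s=\pm1$ if $sv\ge1-\eta$. Let $J(v)=\max(-1,\min(1,4v))$. The gates
$$J(v),\quad -J(v),\quad J(\min(v,w)),\quad J(\max(v,w)),\quad \pm1$$
simulate Boolean circuits on definite inputs. The first of these also allows us to bound the fan-out.

We also use the splitting and sorting devices of [8]. Of the two gates $J(v+\frac12)$ and $J(v-\frac12)$, at least one is definite, and both agree with $v$ if $v$ is definite. A binary tree of such pairs has at most one indefinite leaf, and all its leaves agree with a definite root.

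*Reading $x$.* For each coordinate $x_a$, use pairs of gates for the complex numbers
$$z_0=e^{\mathrm ix_a},\qquad z_{j+1}=z_j^2/\max(|z_j|,\tfrac12)^2\quad(0\le j<k),$$
where $k$ is chosen below. The actual values lie within $\sqrt2\,\eta$ of the unit circle. They have real arguments $\vartheta_j$ with
$$|\vartheta_0-x_a|\le2\eta,\qquad|\vartheta_{j+1}-2\vartheta_j|\le2\eta .$$
Let $t_a$ be $2^{-k}\vartheta_k$, clipped to $[-1,1]$. Then $\|t-x\|\le4\eta$.

Apply the gate $J(10v)$ to the real and imaginary part $v$ of each $z_j$. Its output is definite with the sign of $v$ if $|v|\ge1/40$. Call a list of signs *valid* if it is correct at all such entries.

Every valid list determines $t$ accurately, as in phase estimation [17]. The two signs for $z_j$ select a quadrant, whose midpoint has a lift $\hat\vartheta_j$ within $0.9$ of $\vartheta_j$. The lift $\hat\vartheta_0$ lies in $(-\pi,\pi)$, and
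$$|\hat\vartheta_{j+1}-2\hat\vartheta_j|\le2.7+2\eta<\pi .$$
So the lifts can be found in turn. From $\hat\vartheta_k$ we efficiently obtain a rational $\hat t\in D^{m_0}$ with $\|\hat t-t\|\le2^{1-k}$. Choose a polynomially bounded $k$ so that this implies $\|E(\hat t)-E(t)\|<c/2$.

*Evaluating $E$.* There are $\ell=2m_0(k+1)$ sign gates. Feed each into a splitting tree with $2\ell+1$ leaves. Feed the $j$-th leaves of all trees into the $j$-th copy of a Boolean circuit that computes $\hat t$ and the signs of the components of $E(\hat t)$. At least $\ell+1$ copies have only definite inputs, and those inputs form valid lists.

Combine the copies componentwise by monotone majority circuits, such as sorting networks. Call the outputs $y_1,\dots,y_{n_0}$. If a majority of the inputs of such a circuit are definite with sign $s$, then so is its output. To see this, assign the Boolean value $-s$ to all other inputs. By induction, every gate with Boolean value $s$ is definite with sign $s$. Consequently,
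$$|E_i(t)|\ge c/2\quad\Longrightarrow\quad y_i\text{ is definite with the sign of }E_i(t). \tag{3.5}$$

*The first equations.* Fix a continuous $\chi:D^{m_0}\to[0,1]$ equal to $1$ on $\|x\|\le\frac34$ and to $0$ on the boundary. Let $P_0$ approximate within $\varepsilon_0$ the fixed map
$$(1-\chi(x))E_0(x)+\chi(x)(y_1,\dots,y_{n_0}). \tag{3.6}$$
Every system (3.4) then satisfies (2.1) after the box is rescaled. So the family is of type $g$, and Theorem 2 gives membership in $\mathcal C_q$.

At a solution, (3.6) has norm at most $\eta$. Suppose that $\|x\|>\frac34$. Then $\|t\|\ge\frac12$, so $|E_i(t)|\ge c$ for some $i$. Both $y_i$ and the $i$-th component of $E_0(x)$ have the sign of $E_i(t)$ and magnitude at least $c/2>\eta$. This is a contradiction.

Hence $\chi(x)=1$, and none of $y_1,\dots,y_{n_0}$ is definite. By (3.5), $\|E(t)\|<c/2$. Any copy with definite inputs now gives a point $\hat t$ with $\|E(\hat t)\|<c$, and so a solution of the $\mathrm{IMBALANCE}_q$ instance. Theorem 1 completes the proof. ∎

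**Corollary 1.** *For $d=1$ and $d=2$, the problem in Theorem 3 is PPA-complete. For every prime $p$, a suitable $g$ with $d=2p-3$ makes it PPA-$p$-complete. It has no polynomial-time reduction to the Brouwer fixed point problem, in any dimension, unless $\mathcal C_q=\mathrm{PPAD}$.*

*Proof.* Combine Theorem 3 with the groups listed in Section 2.1 and the inclusion $\mathrm{PPAD}\subseteq\mathcal C_q$. ∎

# Chapter 4. Nonlinear Eigenvalue Problems

## 4.1 The Problems

Let $\mathbb K$ be $\mathbb C$ or $\mathbb H$, and let $A:\mathbb K^N\to\mathbb K^N$ be an explicit family with $|A|\le1$. No linearity or equivariance is assumed. Consider
$$F(z,\lambda)=\big(z\lambda-A(z),\ |z|^2-1\big)=0,\qquad \|z\|\le2,\quad\|\lambda\|\le4. \tag{4.1}$$
Over the reals this system is square. For odd $N\ge3$ it is then the hairy ball problem, which is PPAD-complete [13]. Over $\mathbb C$ the surplus is $d=1$, and over $\mathbb H$ it is $d=3$.

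Let $Q=2$ for $\mathbb C$ and $Q=24$ for $\mathbb H$. The Hopf map gives a generator $\zeta$ of $\pi_d^s\cong\mathbb Z/Q$. We use two classical facts [16, 24].

**(E)** For $k\ge d+2$, the Hopf construction identifies $\pi_d$ of the space of degree one self-maps of $S^k$ with $\pi_d^s$. The Hopf construction on scalar multiplication on the unit sphere of $\mathbb K^N$ has stable class $\pm N\zeta$.

**(F)** For $N\ge3$, the obstruction to a nowhere zero section of the bundle $z^\perp=\{w:z^*w=0\}$ over that sphere is $\pm N\zeta$.

## 4.2 Results

**Theorem 4.** *Fix $0<N_0<Q$ and put $q=Q/\gcd(N_0,Q)$. Let $N\equiv N_0\pmod Q$ be part of the input. For every explicit family $A$ with $|A|\le1$, finding an $\varepsilon$-approximate solution of (4.1) belongs to $\mathcal C_q$. For a suitable such family it is $\mathcal C_q$-complete.*

*Proof.* Write $z=(z',w)$, where $z'\in\mathbb K^{N_0}$ and $w$ consists of blocks $w^j\in\mathbb K^Q$. Put
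$$g(z',\lambda)=(z'\lambda,\ |z'|^2-1).$$
On the boundary of its box, $g$ is joined by a zero-free straight-line homotopy to the Hopf construction $(2z'\lambda,|z'|^2-|\lambda|^2)$. By (E), its stable class has order $q$. Three homotopies show that $F$ is of type $g$.

First scale $A$ to zero. If $\|z\|=2$, the last component of $F$ is at least $3$. If $\|\lambda\|=4$, then either $|z|^2\le\frac12$ or $|z\lambda|-|A|>1$.

Next, since $Q\zeta=0$, (E) gives a fixed homotopy $\Theta_t(\lambda,w^j)$ from $w^j\lambda$ to $w^j$ that is nonzero when $\|\lambda\|=4$ and $w^j\ne0$. Take it explicit and positively homogeneous in $w^j$, and extend it to $\|\lambda\|\le4$ with the same ends. Apply it in all blocks. On $\|\lambda\|=4$, the first component has Euclidean norm at least a fixed multiple of $|z|$. The last component is unchanged.

Finally, replace $|z|^2$ by $|z'|^2+t|w|^2$ and decrease $t$ from $1$ to $0$. On the boundary, either $|w|\ge\frac12$, or $|z'\lambda|\ge2$, or the last component has magnitude at least $\frac12$.

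The result is $(g(z',\lambda),w)$. Throughout, the Euclidean norm on the boundary has a fixed positive lower bound. Theorem 2 gives membership.

For hardness, fix $N\ge3$ with $N\equiv N_0\pmod Q$. For $|z|=1$ and $z\ne\mp e_1$, the Householder transformation
$$U_\pm(z)=I-(z\pm e_1)(1\pm z_1)^{-1}(z\pm e_1)^*$$
is unitary and maps $z^\perp$ onto $e_1^\perp=\mathbb K^{N-1}$. Identify a neighborhood of $e_1$ on the sphere with a cube by stereographic projection. Outside the cube, take the unit section $s(z)=U_-(z)^*e_2$.

On the boundary of the cube, $U_+s$ is a fixed explicit map whose class has order $q$, by (F). Extend it by the map $E$ of Lemma 9, and set $s=U_+^*E$ inside the cube. Extend $s$ to be constant along rays near the sphere, and cut it off away from the sphere. Scale it by a fixed constant so that $|s|\le1$.

Since $s(z)$ is orthogonal to $z\mathbb K$, we have $|z\lambda-s(z)|\ge|s(z)|$. Let $A$ be a rational interpolant of $s$ on a sufficiently fine grid, with $|A|\le1$. This is explicit because $N$ is fixed. For a sufficiently small fixed $\varepsilon$, a solution of (4.1) gives a point of the cube where $\|E\|<c/2$. After rounding, Lemma 9(ii) applies. ∎

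The cases of Theorem 4 are as follows.

| Scalars | Dimension $N$ | Complete for |
|---|---|---|
| $\mathbb C$ | odd | PPA |
| $\mathbb H$ | $3\mid N,\ 8\nmid N$ | PPA |
| $\mathbb H$ | $8\mid N,\ 3\nmid N$ | PPA-3 |
| $\mathbb H$ | $3\nmid N,\ 8\nmid N$ | PPA $\cap$ PPA-3 |

# Chapter 5. Summary

## 5.1 Summary

For a fixed surplus and boundary data of type $g$, the worst-case complexity of solving a large under-determined system is $\mathcal C_q$, where $q$ is the order of the stable class of $g$. Sections 3.1–3.3 give the upper bound uniformly in the number of equations. Section 3.4 attains it with sparse polynomial systems and a constant tolerance.

Adding constraints makes a system square near a regular solution. By Corollary 1, no efficient procedure can do this globally and always produce a Brouwer problem, unless $\mathcal C_q=\mathrm{PPAD}$. These are worst-case statements. They make no claim about the particular differential equations tested in [23].

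## 5.2 Future Work

The exponent in the running time of our upper-bound reduction depends on $d$. The theorems therefore do not cover a surplus that grows with $n$, even logarithmically.

They also require an explicit homotopy to standard boundary data. It would be useful to know whether the upper bound holds when the boundary class is only promised.
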